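# State Estimation of Lipschitz Systems with Uncertain Inputs: Worst-Case Entropy and Bit Rates up to Absolute Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sibai and Mitra bounded the $\varepsilon$-estimation entropy of $\dot x=f(x,u)$ for inputs satisfying $\|u(t)-u(s)\|\le\mu|t-s|+\eta$. We determine how far their bound can be improved. Among systems with $n\ge2$ states, $m$ inputs, and Lipschitz constants $L_x,L_u>0$ in the maximum norm, the largest entropy at accuracy $\varepsilon$ is, up to absolute constants,
$$nL_x+\kappa\frac{L_u\eta}{\varepsilon}+\sqrt{m\kappa\frac{L_u\mu}{\varepsilon}},\qquad \kappa=\sqrt{n\min(m,n)}.$$
A fixed-rate algorithm that samples the state and the input attains this order. We then consider systems of bounded speed, with $n\ge4$ and $\eta>0$. As $\varepsilon\to0$, the worst-case coefficient of $L_u\eta/\varepsilon$ in their entropy has order $(\log\log n)^{3/2}$ for one input, $(\log n)^{3/2}$ for two inputs, and $\kappa n^{-1/m}$ for three or more. Finally, we obtain the optimal dependence on the number of modes for Lipschitz switched systems with bounded differences between modes, under arbitrary switching.

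## I. Introduction

An estimator that follows a plant over a digital channel must learn about both the initial state and the unknown input. Sibai and Mitra [1] measure this information by the $\varepsilon$-estimation entropy, which lower bounds the bit rate needed to keep the error below $\varepsilon$. They bound it from above in terms of the dimensions, the sensitivity of the vector field, and the variation of the input. This paper answers the question: *what is the best bound in terms of the dimensions, the Lipschitz constants, and the input variation?*

When its sensitivity parameters are computed from Lipschitz constants, the general bound of [1, Propositions 2 and 3] is at least a constant multiple of
$$n^3L_x+(n+m)m^3(L_u\eta/\varepsilon)^2.$$
For additive inputs, where $m=n$, an appendix of [1] improves the input term to order $n\eta/\varepsilon$. The lower bound in [1] has order $\varepsilon^{-1/2}$ and concerns a scalar integrator.

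We show that, for $n\ge2$ and $L_x,L_u>0$, the worst case at each accuracy has order
$$\Phi:=nL_x+\kappa\frac{L_u\eta}{\varepsilon}+\sqrt{m\kappa\frac{L_u\mu}{\varepsilon}},\qquad\kappa:=\sqrt{n\min(m,n)}.\tag{1}$$
This holds for the entropy, and also for the minimal bit rate when the sensor samples the state and the input (Theorem 1). The implied constants depend on none of the seven parameters. Thus the cost of input jumps is governed by the geometric mean of the two dimensions when $m\le n$. A single input can be $\sqrt n$ times more expensive than it is for an integrator.

Our examples for the last two terms of (1) depend on $\varepsilon$ and contain a fast clock. We therefore also study a fixed system of bounded speed as $\varepsilon\to0$. For $n\ge4$ and $\eta>0$, the worst-case coefficient of $L_u\eta/\varepsilon$ in the entropy then has order
$$\lambda(n,m):=\begin{cases}(\log\log n)^{3/2},&m=1,\\ (\log n)^{3/2},&m=2,\\ \kappa\,n^{-1/m},&m\ge3\end{cases}\tag{2}$$
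(Theorem 2). The dependence on $n$ never disappears, but it is polynomial only from three inputs on.

Finally, [1, Theorem 6] applies the bound for inputs to differential inclusions with $N$ modes, and obtains an expression that grows at least linearly in $N$. For Lipschitz modes with bounded differences, we show that the optimal coefficient of $1/\varepsilon$ is proportional to $\sqrt{n\min(n,\log N)}$ (Theorem 3).

### A. Related Work

Estimation entropy was introduced for autonomous systems by Liberzon and Mitra [2], and the term $nL_x$ is theirs. Related bounds for systems without unknown inputs appear in [3]–[5]. Chong [6] studies entropy and incremental stability under disturbances. Unknown switching is treated in [7], [8]. To our knowledge, [1] is the closest work, and matching bounds in the dimensions were not known.

The powers $\varepsilon^{-1}$ and $\varepsilon^{-1/2}$ are the classical ones for functions with one or two bounded derivatives [9]. Our contribution is their coefficients. We use Maurey's empirical method, as in Carl [10], and the exponent $1/2+1/m$ in Lemma 4 is familiar from the entropy of convex hulls [11].

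The power $3/2$ for one input has a precedent in the theorem of Kashin and Temlyakov on bivariate functions with an integrable mixed derivative [12, eq. (1.4)]; see also [13]. Those results concern different norms and have no state dimension or causality constraint. The inputs in Section IV-B come from the recursive construction of nets in discrepancy theory, described by Bilyk and Feldheim [14] and earlier by Xiao. The stopping rule used there is a standard martingale device.

## II. Preliminaries

We write $\|\cdot\|$ for the maximum norm and $\log$ for the binary logarithm. The letters $c,C$ denote positive absolute constants that may change between occurrences. The relations $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

**Definition 1** ([1]). Given $\mu,\eta\ge0$ and a compact $U\subset\mathbb R^m$, the set $\mathcal U^p(\mu,\eta)$ consists of the piecewise right-continuous signals with $u(0)\in U$ and $\|u(t)-u(s)\|\le\mu|t-s|+\eta$ for all $s,t\ge0$. We call these inputs *admissible*.

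Besides Hoeffding's inequality, we use three standard facts.

1. For every $k\ge1$ there is a code $\mathcal C_k\subset\{\pm1\}^k$ with $\log|\mathcal C_k|\ge k/8$ whose words differ pairwise in at least $k/4$ positions (Gilbert–Varshamov).
2. A map defined on a finite set and $L$-Lipschitz in the maximum norm has a bounded, piecewise-linear, $L$-Lipschitz extension (McShane's formula in each coordinate, followed by clipping).
3. The number of nonnegative integer vectors of length $a$ with sum at most $b$ is $\binom{a+b}{a}$. Its logarithm is at most $a\log(e(1+b/a))$, and the same holds with $a$ and $b$ exchanged.

## III. Entropy and Bit Rate of Open Systems

Consider
$$\dot x=f(x,u),\qquad x(0)\in K,\quad u\in\mathcal U^p(\mu,\eta),\tag{3}$$
with $K\subset\mathbb R^n$ compact. Throughout, $L_x,L_u>0$. Let $\mathcal F$ be the class of triples $(f,K,U)$ satisfying
$$\|f(x,u)-f(x',u')\|\le L_x\|x-x'\|+L_u\|u-u'\|.$$
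Let $\mathcal F_b\subset\mathcal F$ consist of the systems whose trajectories satisfy $\|\dot x\|\le S$ for some finite $S$, which may depend on the system. All our examples are piecewise smooth, as required in [1].

**Definition 2** ([1]). Let $s_{\rm est}(T,\varepsilon)$ be the least number of functions such that every trajectory stays within $\varepsilon$ of one of them on $[0,T]$. The *$\varepsilon$-estimation entropy* is
$$h(\varepsilon)=\limsup_{T\to\infty}\tfrac1T\log s_{\rm est}(T,\varepsilon).$$

**Definition 3.** In a *fixed-rate algorithm*, the sensor samples $x$ and $u$ with period $T_p$ and sends one symbol of a finite alphabet $\Gamma$ at each sample. The symbol at time zero may come from a larger finite alphabet. The estimate $z(t)$ depends only on the symbols sent by time $t$. We denote by $R(\varepsilon)$ the infimum of $\log|\Gamma|/T_p$ over algorithms that guarantee $\|x(t)-z(t)\|\le\varepsilon$ for all $t$.

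Algorithm 1 of [1] also samples the input and has a larger first message. Counting the possible estimates gives $h(\varepsilon)\le R(\varepsilon)$, as in [1, Proposition 1].

Our lower bounds use the following form of the separated-set argument. Suppose that every sequence over a finite set $\mathcal C$ is assigned a trajectory. Suppose also that, whenever two sequences first differ in position $j\ge1$, their trajectories are more than $2\varepsilon$ apart at some time in $[0,j\tau]$. Then $s_{\rm est}(j\tau,\varepsilon)\ge|\mathcal C|^j$ for all $j$, so
$$h(\varepsilon)\ge\frac{\log|\mathcal C|}{\tau}.\tag{4}$$

## IV. Entropy Lower Bounds

In this section, we construct the extremal systems. Given $\Delta>0$, we call $[s\Delta,(s+1)\Delta)$ *slot* $s$.

### A. Separated sets from Hadamard matrices

Let $k$ be a power of two. Let $H$ be a $k\times k$ Hadamard matrix, with columns $H_s$ indexed modulo $k$.

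**Lemma 1.** *Suppose the state contains $d$ blocks $x^{(1)},\dots,x^{(d)}\in\mathbb R^k$, and fix an initial state. Suppose that, for every array of signs $\sigma_{r,s}$, some admissible input changes $x^{(r)}$ by $\gamma\sigma_{r,s}H_s$ over slot $s$, for all $r,s$. If $\gamma\sqrt k>2\varepsilon$, then $h(\varepsilon)\ge d/(8\Delta)$.*

*Proof.* In each group of $k$ consecutive slots, choose a word of $\mathcal C_k$ for each block. Distinct words satisfy
$$\|H(\sigma-\sigma')\|\ge k^{-1/2}\|H(\sigma-\sigma')\|_2=\|\sigma-\sigma'\|_2\ge\sqrt k.$$
Apply (4) with $\mathcal C=\mathcal C_k^d$ and $\tau=k\Delta$. ∎

**Proposition 1.** *If $n\ge2$, then $\sup_{\mathcal F}h(\varepsilon)\gtrsim\Phi$ for every $\varepsilon>0$.*

*Proof.* It suffices to attain each nonzero term of (1) separately. For $\dot x=L_xx$ and $K=[0,1]^n$, the states at time $T$ fill a cube of side $e^{L_xT}$. Hence $h(\varepsilon)\ge nL_x$.

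For the other terms, let $d=\min(m,n-1)$ and $w=\lfloor m/d\rfloor$. Let $k$ be the largest power of two with $dk\le n-1$. Then $d\sqrt k\gtrsim\kappa$ and $dw\ge m/2$. Label $dw$ of the inputs as $u_{r,a}$, with $1\le r\le d$ and $a$ taken modulo $w$. Define
$$\dot x_0=M,\qquad \dot x^{(r)}=L_u\sin^2\!\Big(\frac{\pi x_0}{M\Delta}\Big)\operatorname{sat}(u_{r,s})H_s,\qquad s=\Big\lfloor\frac{x_0}{M\Delta}\Big\rfloor,$$
where sat clips to $[-A,A]$ and $A=\eta+\mu w\Delta$. Any remaining states are constant. Take $K=\{0\}$ and $U=[-A,A]^m$, so that $s$ is the current slot. The Lipschitz constant in $x$ is at most $\pi L_uA/(M\Delta)$. The system therefore belongs to $\mathcal F$ for large $M$.

First, set $u_{r,a}=\eta\sigma_{r,s}/2$ during slot $s$. Lemma 1 applies with $\gamma=L_u\eta\Delta/4$ and $\Delta=12\varepsilon/(L_u\eta\sqrt k)$. It gives
$$h(\varepsilon)\gtrsim d\sqrt k\,L_u\eta/\varepsilon\gtrsim\kappa L_u\eta/\varepsilon.$$

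Second, let $u_{r,a}$ be a train of triangular pulses with base $w\Delta$ and slopes $\pm\mu$. Center one pulse, of sign $\sigma_{r,s}$, in each slot $s\equiv a\pmod w$. This input is $\mu$-Lipschitz. On the middle half of slot $s$, we have $|u_{r,s}|\ge\mu w\Delta/4$ and $\sin^2\ge1/2$. Hence $\gamma\ge L_u\mu w\Delta^2/16$. With $\Delta^2=48\varepsilon/(L_u\mu w\sqrt k)$, Lemma 1 gives
$$h(\varepsilon)\gtrsim\sqrt{(dw)(d\sqrt k)L_u\mu/\varepsilon}\gtrsim\sqrt{m\kappa L_u\mu/\varepsilon}.\qquad∎$$

Without a clock, the input itself must select the column of $H$. This costs a factor $n^{1/m}$.

**Proposition 2.** *If $\eta>0$, there is a system $\dot x=f(u)$ in $\mathcal F_b$ with $h(\varepsilon)\gtrsim\kappa n^{-1/m}L_u\eta/\varepsilon$ for all $\varepsilon>0$.*

*Proof.* Let $d=\min(m,n)$, let $k$ be the largest power of two with $dk\le n$, and let $q=\lceil k^{1/m}\rceil\le2n^{1/m}$. Choose distinct $a_0,\dots,a_{k-1}\in\{0,\dots,q-1\}^m$. The points
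$$u(s,\sigma)=\frac{\eta}{2q}\Big(2a_s+\frac{\sigma+\mathbf 1}{2}\Big),\qquad\sigma\in\{\pm1\}^m,$$
lie in $U=[0,\eta]^m$ and are $\eta/(2q)$-separated. At $u(s,\sigma)$, define the $r$th block of $f$ to be $L_u\eta\,\sigma_rH_s/(4q)$, and set any remaining coordinates to zero. This map is $L_u$-Lipschitz, and we extend it by Fact 2.

Every input that is constant on slots and takes values in $U$ is admissible. Apply Lemma 1 with $\gamma=L_u\eta\Delta/(4q)$ and $\Delta=12q\varepsilon/(L_u\eta\sqrt k)$. ∎

### B. Separated sets for one and two inputs

For $m\le2$, Proposition 2 gives no growth in $n$. We now make the input carry information at $J$ spatial scales at once.

Fix $m\in\{1,2\}$ and $J\ge1$, and let $B=32^m$. A *cell of level* $\ell$ is a cube of the grid of side $32^{-\ell}$ in $[0,1]^m$. It has volume $|Q|=B^{-\ell}$ and $B$ children. Define
$$\psi(v)=\prod_{r=1}^m\max(0,1-|2v_r-1|).$$
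Let $\psi_Q$ be its copy of height one on $Q$. Every cell has at least eight children on which $\psi_Q\ge3/4$, and at least eight on which $\psi_Q\le1/4$. Fix two orderings of its children. Ordering $+$ starts with eight of the former, and ordering $-$ starts with eight of the latter.

Partition $\{0,\dots,B^J-1\}$ into *blocks of level* $\ell$, each consisting of $B^\ell$ consecutive integers. We assign nested cells to these integers so that every level-$\ell$ cell occurs exactly once in every level-$\ell$ block.

This is trivial for $\ell=0$. Given the assignment at level $\ell$, a level-$\ell$ cell $Q$ occurs once in each of the $B$ sub-blocks of a level-$(\ell+1)$ block $I$. Assign the children of $Q$ to these occurrences using an ordering $\omega(I,Q)\in\{\pm\}$. At the end, let $v_s^\omega$ be the center of the level-$J$ cell assigned to $s$.

There are $JB^{J-1}$ pairs $(I,Q)$, and we take $\omega$ in the code $\mathcal C=\mathcal C_{JB^{J-1}}$. Sums over $Q$ below range over levels $0,\dots,J-1$.

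**Lemma 2.** *For distinct $\omega,\omega'\in\mathcal C$, put $y_Q(t)=\sum_{s<t}\big(\psi_Q(v_s^\omega)-\psi_Q(v_s^{\omega'})\big)$. Then some integer $0\le t<B^J$ satisfies*
$$\sum_{Q:\,|y_Q(t)|\ge1}|Q|\ge\frac{J}{4B}.\tag{5}$$

*Proof.* Suppose $\omega(I,Q)=+$ and $\omega'(I,Q)=-$; the opposite case is symmetric. Put $y_0=y_Q(\min I)$. Each sequence visits $Q$ once per sub-block of $I$. Thus $y_Q\le y_0+1$ throughout the first sub-block, and $y_Q\ge y_0+8\cdot\frac12-1=y_0+3$ throughout the ninth. It follows that $|y_Q|\ge1$ throughout one of these two sub-blocks.

A sub-block has $1/|Q|$ elements. Each pair on which the words differ therefore contributes at least one to the sum over $t$ of the left side of (5). There are at least $JB^{J-1}/4$ such pairs and $B^J$ values of $t$. ∎

We next turn these differences into a separation of the states, using few coordinates. Put $W=B^J$ if $m=1$, and $W=J$ if $m=2$.

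**Lemma 3.** *If $n\ge CJB^{3J}e^W$, there is a bounded $C$-Lipschitz map $g:\mathbb R^m\to\mathbb R^n$ such that all distinct $\omega,\omega'\in\mathcal C$ satisfy*
$$\max_t\Big\|\sum_{s<t}\big(g(v_s^\omega)-g(v_s^{\omega'})\big)\Big\|\ge c\sqrt J.$$

*Proof.* Take independent uniform signs $\xi_Q$, and let $A$ be a large absolute constant. Starting from $\phi_0=0$, call a level-$\ell$ cell *active* if $\|\nabla\phi_\ell\|_2\le A$ almost everywhere on it. Set
$$\phi_{\ell+1}=\phi_\ell+J^{-1/2}32^{-\ell}\sum_{Q\text{ active, of level }\ell}\xi_Q\psi_Q,\qquad\phi=\phi_J.$$
A step changes the gradient only on active cells, and by at most $3J^{-1/2}$. Hence $\|\nabla\phi\|_2\le A+3$ and $|\phi|\le2$ for all signs.

Fix $\omega\ne\omega'$, and take $t$ from Lemma 2. Let $X=\sum_{s<t}(\phi(v_s^\omega)-\phi(v_s^{\omega'}))$. Define a tilted law $\widetilde{\mathbb P}$ under which the signs are independent and, for $Q$ of level $\ell$,
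$$\widetilde{\mathbb E}\xi_Q=\theta_\ell\operatorname{sgn}y_Q(t),\qquad\theta_\ell=32^{-(m-1)\ell}.$$

*Claim:* for sufficiently large $A$, the inactive cells of each level have expected total volume at most $1/(8B)$ under $\widetilde{\mathbb P}$.

*Proof of claim:* We first show that $\widetilde{\mathbb E}\int\|\nabla\phi_\ell\|_2^2\le C$, independently of $A$. For $m=1$, the functions $\psi_Q'$ are orthogonal, so the integral is at most $4$ for all signs. For $m=2$, the gradient at a fixed point is a martingale with total variance at most $9$, plus a drift of norm at most $3\sum_j\theta_j\le4$.

On a level-$\ell$ cell, each earlier term $32^{-j}\psi_Q$ is multilinear. Its gradient oscillates there by at most $4\sqrt2\cdot32^{j-\ell}$. Thus $\nabla\phi_\ell$ oscillates by at most one on the cell, and has norm at least $A-1$ throughout it if the cell is inactive. Chebyshev's inequality proves the claim.

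The activity of $Q$ is independent of $\xi_Q$, and $32^{-\ell}\theta_\ell=|Q|$. By (5) and the claim,
$$\widetilde{\mathbb E}X=J^{-1/2}\sum_Q|Q|\,|y_Q(t)|\,\widetilde{\mathbb P}(Q\text{ active})\ge\frac{\sqrt J}{8B}.$$
Since $|X|\le4B^J$, the event $E=\{X\ge\sqrt J/(16B)\}$ has $\widetilde{\mathbb P}(E)\ge cB^{-J}$. The density $Z=d\widetilde{\mathbb P}/d\mathbb P$ satisfies
$$\mathbb EZ^2\le\prod_{\ell<J}(1+\theta_\ell^2)^{B^\ell}\le e^W.$$
The Cauchy–Schwarz inequality gives $\mathbb P(E)\ge cB^{-2J}e^{-W}$.

Let the coordinates of $g$ be $n$ independent copies of $\phi$. There are at most $4^{JB^J}$ pairs of words. Each pair fails with probability at most $\exp(-cnB^{-2J}e^{-W})$, and a union bound completes the proof. ∎

**Proposition 3.** *If $m\in\{1,2\}$, $n\ge4$, and $\eta>0$, there is a system $\dot x=f(u)$ in $\mathcal F_b$ with $h(\varepsilon)\gtrsim\lambda(n,m)L_u\eta/\varepsilon$ for all $\varepsilon>0$.*

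*Proof.* For $n$ below an absolute constant, Proposition 2 suffices. Otherwise, Lemma 3 applies with $J\asymp\log\log n$ if $m=1$, and with $J\asymp\log n$ if $m=2$.

Take $f(u)=cL_u\eta\,g(u/\eta)$ and $U=[0,\eta]^m$. In each group of $B^J$ slots, choose $\omega\in\mathcal C$ and apply the values $\eta v_s^\omega$. Two trajectories become $cL_u\eta\Delta\sqrt J$ apart within the first group where their words differ. This exceeds $2\varepsilon$ for some $\Delta\asymp\varepsilon/(L_u\eta\sqrt J)$. By (4),
$$h(\varepsilon)\ge\frac{JB^{J-1}}{8B^J\Delta}\gtrsim J^{3/2}\frac{L_u\eta}{\varepsilon}.\qquad∎$$

## V. Entropy Upper Bounds and Algorithm

In this section, we match the lower bounds. A full update of the state costs order $n$ bits, so we send it rarely. Between updates, we describe short increments coarsely and long increments more accurately.

### A. Approximation of increments

Let $V=[-1,1]^m$. Let $g:[0,1]\times V\to\mathbb R^n$ be measurable in its first argument and 1-Lipschitz in its second, with $g(\theta,0)=0$. Define
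$$\mathcal K(g)=\Big\{\int_0^1g(\theta,v(\theta))\,d\theta:\ v:[0,1]\to V\text{ measurable}\Big\}.$$
If $g$ does not depend on $\theta$, this is the convex hull of $g(V)$. The next three lemmas are proved in the Appendix.

**Lemma 4.** *For every integer $k\ge1$ and real $s\ge1$, the set $\mathcal K(g)$ can be covered by $2^{Cmk+n2^{-s}}$ balls of radius $C\sqrt s\,k^{-\beta}$, with $\beta=1/2$. If $g$ does not depend on $\theta$, this holds with $\beta=1/2+1/m$.*

Let $P_\ell$ be the orthogonal projection onto the Haar functions of level $\ell$ on $[-1,1]$, with normalized Lebesgue measure. We include the constants in $P_0$.

**Lemma 5.** *For each integer $i\ge0$, there is a map $F\mapsto F^{[i]}$ on the distribution functions of probability measures on $[-1,1]$ that takes at most $2^{C2^i}$ values and satisfies*
$$\|P_\ell(F-F^{[i]})\|_{L^2}\le C\,2^{-i}2^{-|\ell-i|/4}\qquad(\ell\ge0).$$

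**Lemma 6.** *Let $m=2$ and $n\ge4$, and let $g$ be independent of $\theta$. There are at most $2^{Cn\log n}$ functions such that every path $t\mapsto\int_0^tg(v(s))\,ds$, with $v:[0,n]\to V$ measurable, is uniformly within $C\sqrt{\log n}$ of one of them.*

### B. Estimation algorithm

Fix $\tau>0$, an integer $J\ge0$, and $\delta>0$ with $\delta\ge\eta$. Put $D=6L_u\delta$ and $\tau_j=2^{-j}\tau$. The intervals $[i\tau_j,(i+1)\tau_j]$ have *level* $j$, and those of level zero are *frames*. Write $x(I)$ for the increment of $x$ over $I$. A *chain* is a family of intervals lying in two consecutive frames, with at most two intervals of each level $1,\dots,J$.

**Algorithm 1.** The sensor keeps a copy of the estimate $z$ and forms the following periodic messages. Each is delivered within one of its own periods. The rounded values at time zero are sent in the initial symbol.

1. *State.* At each multiple $a$ of $\tau$, round $x(a)$ to $\hat x(a)\in(\varepsilon/4)\mathbb Z^n$. Send its integer coordinates modulo 16, using $4n$ bits. The estimator chooses the grid point with these residues nearest to $z(a)$.
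2. *Input.* If $\mu>0$, choose $T_u\in\tau2^{\mathbb Z}$ with $\delta/2<\mu T_u\le\delta$. At each multiple of $T_u$, round $u$ to $2\delta\mathbb Z^m$. Consecutive rounded values differ by at most $4\delta$, so $3m$ bits describe the change. Let $\bar u(t)$ be the rounded value at time $T_u\max(\lfloor t/T_u\rfloor-1,0)$. If $\mu=0$, keep the initial rounded value. In both cases, $\|u-\bar u\|\le4\delta$.
3. *Increments.* At the end of each interval $I$ of level $j\in\{1,\dots,J\}$, send $b_j$ bits naming an approximation $w_I$ of $x(I)$. The codebook may depend on the past of $z$ and $\bar u$.
4. *Estimate.* At time $t$, put $a_j=\tau_j\max(\lfloor t/\tau_j\rfloor-1,0)$. Each $[a_{j-1},a_j]$ consists of at most two intervals of level $j$, whose messages have arrived. These intervals form a chain $\mathcal I(t)$. Output
$$z(t)=\hat x(a_0)+\sum_{I\in\mathcal I(t)}w_I+\int_{a_J}^tf(z(s),\bar u(s))\,ds.\tag{6}$$

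Between consecutive multiples of $\tau_J$, equation (6) is an ordinary differential equation with known initial value. It defines a right-continuous $z$.

**Lemma 7.** *Assume $L_x\tau\le1/16$ and $D\tau_J\le\varepsilon/8$. Assume also that, whenever $\|x-z\|\le\varepsilon$ on $[0,t)$, every chain $\mathcal I$ in $[0,t]$ satisfies*
$$\Big\|\sum_{I\in\mathcal I}(x(I)-w_I)\Big\|\le\varepsilon/4.\tag{7}$$
*Then*
$$R(\varepsilon)\lesssim\frac n\tau+\sum_{j=1}^J\frac{b_j}{\tau_j}+\frac{m\mu}{\delta}.\tag{8}$$

*Proof.* Suppose the error is at most $\varepsilon$ on $[0,t)$. If $a_0>0$, then $\|\hat x(a_0)-z(a_0)\|\le9\varepsilon/8$, so the state message is decoded correctly. Since $t-a_J<2\tau_J$, equations (6) and (7) give
$$\|x(t)-z(t)\|\le\frac\varepsilon8+\frac\varepsilon4+2\tau_J(L_x\varepsilon+4L_u\delta)\le\frac{3\varepsilon}4.$$
By right-continuity, the error is at most $\varepsilon$ for all time.

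It remains to fit the messages into one fixed-rate stream. Let $r$ be the sum of their lengths divided by their periods, and let $T_p$ be the shortest period. Send $\lceil rT_p\rceil\le2rT_p$ bits per sample. Allocate bit positions to the message streams in order of increasing period. The periods divide one another, so within a period of length $P$, the streams already allocated occupy exactly $P$ times their total rate. Enough positions remain for the next stream. ∎

### C. The worst case among Lipschitz systems

**Theorem 1.** *For all $n\ge2$, $m\ge1$, $L_x,L_u,\varepsilon>0$, and $\mu,\eta\ge0$,*
$$\sup_{\mathcal F}h(\varepsilon)\asymp\sup_{\mathcal F}R(\varepsilon)\asymp nL_x+\kappa\frac{L_u\eta}{\varepsilon}+\sqrt{m\kappa\frac{L_u\mu}{\varepsilon}}.$$

*Proof.* By Proposition 1, it remains to show $R(\varepsilon)\lesssim\Phi$. We take $\beta=1/2$, but write the calculation for $\beta\le5/6$ so that it can be reused. With $A$ a large absolute constant, set
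$$\rho=\Big(\frac{\min(m,n)}n\Big)^\beta,\qquad J=\lceil\log(1/\rho)\rceil,\qquad\frac1\tau=A\Big(L_x+\frac{\rho D}\varepsilon\Big).$$
The first two assumptions of Lemma 7 hold. If $m\ge n$, then $J=0$ and (7) is vacuous.

Suppose $m<n$. For an interval $I$ of level $j$, write $t=\min I+\theta|I|$ and define
$$g_I(\theta,v)=\frac{f(z(t),\bar u(t)+6\delta v)-f(z(t),\bar u(t))}{D}.$$
While the error is at most $\varepsilon$, the increment $x(I)$ lies within $L_x\varepsilon|I|$ of the set
$$\int_If(z,\bar u)\,dt+D|I|\,\mathcal K(g_I),$$
which both parties know. Cover this set using Lemma 4, with $k=\lceil(n/m)2^{-1.1j}\rceil$ and $s=2j$. Let $w_I$ be the center nearest to $x(I)$. Since $1-1.1\beta\ge1/12$, the left side of (7) is at most
$$2\tau L_x\varepsilon+CD\tau\rho\sum_{j\ge1}\sqrt j\,2^{-j/12}\le C\varepsilon/A.$$
Thus (7) holds for large $A$. Moreover, $b_j\lesssim n2^{-1.1j}+m$, so $\sum_j2^jb_j\lesssim n+m2^J\lesssim n$. In both cases, (8) becomes
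$$R(\varepsilon)\lesssim nL_x+n\rho\frac{L_u\delta}\varepsilon+\frac{m\mu}\delta.\tag{9}$$
For $\beta=1/2$, we have $n\rho=\kappa\le n$. Choosing
$$\delta=\eta+\sqrt{\frac{m\mu\varepsilon}{\kappa L_u}}+\frac{L_x\varepsilon}{L_u}$$
gives $R(\varepsilon)\lesssim\Phi$. ∎

**Remark 1.** The upper bound also applies to the smaller class $\mathcal U^s(\mu,\eta)$ of [1], which restricts total variation. The triangular inputs of Proposition 1 belong to $\mathcal U^s(\mu,0)$, so the bound is sharp for that class too. We do not claim sharpness for $\mathcal U^s$ when $\eta>0$.

### D. The worst case among systems of bounded speed

**Theorem 2.** *For all $n\ge4$, $m\ge1$, $L_x,L_u,\eta>0$, and $\mu\ge0$,*
$$\sup_{\mathcal F_b}\ \limsup_{\varepsilon\to0}\ \varepsilon h(\varepsilon)\asymp\lambda(n,m)L_u\eta,$$
*where $\lambda$ is given by (2). For $m\ne2$, the same holds with $R$ in place of $h$.*

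*Proof.* Propositions 2 and 3 give the lower bounds. For the upper bounds, fix a system with speed at most $S$ and take $\delta=\eta$. In every case, we will have $\tau=O(\varepsilon)$, with a constant that may depend on the fixed parameters. Thus $\mu\tau\le\eta$ for small $\varepsilon$.

On a frame starting at $a$, put
$$f_a=f(z(a),\bar u(a)),\qquad g(v)=\frac{f(z(a),\bar u(a)+6\eta v)-f_a}{D}.$$
The signal $v(t)=(u(t)-\bar u(a))/(6\eta)$ takes values in $V$ on this frame. If $\|x(a)-z(a)\|\le\varepsilon$, then
$$\dot x(t)=f_a+Dg(v(t))+e(t),\qquad\|e(t)\|\le L_x(\varepsilon+S\tau).\tag{10}$$
Over a total time $2\tau$, the remainder contributes $O(\varepsilon^2)$. This is at most $\varepsilon/8$ for small $\varepsilon$.

*Three or more inputs.* Repeat the proof of Theorem 1 with the sets $|I|f_a+D|I|\mathcal K(g)$. Since $g$ is independent of time, Lemma 4 allows $\beta=1/2+1/m\le5/6$. Then $n\rho\le2\kappa n^{-1/m}$, and (9) gives the result.

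*One input.* Set
$$J=\lceil\log n\rceil,\qquad J_0=\lceil5\log\log n\rceil,\qquad\Delta=\tau_J=\frac{\varepsilon}{AD\sqrt{J_0}}.$$
For an interval $I$ of length $2^i\Delta$, the sensor chooses $p_I\in\mathcal K(g)$ so that $|I|f_a+D|I|p_I$ is nearest to $x(I)$. It obtains $w_I$ by quantizing $p_I$ as follows.

If $i>J_0$, use Lemma 4 with $\beta=3/2$, $k=\lceil2^{0.8i}\rceil$, and $s=\log n$. This takes $O(2^{0.8i})$ bits. The quantization errors of all such intervals in a chain sum to at most
$$CD\Delta\sqrt{\log n}\sum_{i>J_0}2^{-0.2i}\le CD\Delta.$$

If $i\le J_0$, write $p_I$ as the mean of $g$ under a probability measure with distribution function $F_I$. Then
$$p_I=g(1)-\int_{-1}^1g'(v)F_I(v)\,dv.$$
Replace $F_I$ by $F_I^{[i]}$, using $O(2^i)$ bits. For the intervals of this kind in a chain that lie in one frame, let $E=\sum_I|I|(F_I-F_I^{[i]})$. By orthogonality and Lemma 5,
$$\|E\|_{L^2}^2\le C\Delta^2\sum_{\ell\ge0}\Big(\sum_{i=0}^{J_0}2^{-|\ell-i|/4}\Big)^2\le C\Delta^2J_0.$$
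These intervals share the same $g$, and $\|g'\|\le1$. Their combined error is therefore at most $2D\|E\|_{L^2}\le C\varepsilon/A$. A chain lies in two frames, so (7) holds for large $A$. Since $n/\tau\le1/\Delta$, Lemma 7 gives
$$R(\varepsilon)\lesssim\frac{J_0}\Delta+\frac\mu\eta\lesssim J_0^{3/2}\frac{L_u\eta}\varepsilon+\frac\mu\eta.$$

*Two inputs.* Here we construct an approximating set directly. Let $\Delta=\varepsilon/(AD\sqrt{\log n})$ and $\tau=n\Delta$. At the start of each frame, round the state to $(\varepsilon/4)\mathbb Z^n$ and the input to $2\eta\mathbb Z^2$. Use these values for $z(a)$ and $\bar u(a)$ in (10).

After rescaling time by $\Delta$, Lemma 6 gives $2^{Cn\log n}$ candidates for the trajectory on this frame. One of them has error at most $\varepsilon/4+CD\Delta\sqrt{\log n}\le\varepsilon$. Given that candidate and the current rounded input, there are at most $25\cdot10^n$ choices for the next rounded state and input. Hence
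$$h(\varepsilon)\lesssim\frac{n\log n}{\tau}\lesssim(\log n)^{3/2}\frac{L_u\eta}\varepsilon.\qquad∎$$

## VI. Switched Systems

In this section, we apply Theorem 1 to $\dot x=f_{\sigma(t)}(x)$, where $\sigma$ is any piecewise-constant signal with values in $\{1,\dots,N\}$. We impose no dwell time and keep Definition 2. The reduction in [1] places the modes at the vertices of a simplex. We use a cube of dimension $\lceil\log N\rceil$.

**Theorem 3.** *Let $n,N\ge2$ and $L_x,G,\varepsilon>0$. Consider switched systems with compact initial set whose modes are $L_x$-Lipschitz and satisfy $\|f_p(x)-f_q(x)\|\le G$ at all reachable states. Over this class,*
$$\sup h(\varepsilon)\asymp nL_x+\sqrt{n\min(n,\log N)}\,\frac G\varepsilon.$$
*The same holds for the associated inclusions $\dot x\in\operatorname{co}\{f_1(x),\dots,f_N(x)\}$.*

*Proof.* Let $m=\lceil\log N\rceil$ and choose distinct $e_1,\dots,e_N\in\{0,1\}^m$. Define, in each coordinate $i$,
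$$\hat f_i(x,u)=\min_p\big(f_{p,i}(x)+G\|u-e_p\|\big).$$
This field has Lipschitz constants $L_x$ and $G$, and $\hat f(x,e_p)=f_p(x)$ at reachable states. Every signal $e_{\sigma(t)}$ belongs to $\mathcal U^p(0,1)$. Theorem 1 gives the upper bound.

For the lower bound, use Proposition 1 with $m=\lfloor\log N\rfloor$, $L_u=G$, $\eta=1$, and $\mu=0$. Its inputs can be taken in $\{\pm1/2\}^m$. They define at most $N$ modes, which we repeat if necessary.

By the Filippov–Ważewski relaxation theorem [15], every solution of the inclusion on $[0,T]$ is a uniform limit of switched trajectories with the same initial state. A finite union of closed $\varepsilon$-balls is closed, so the two entropies coincide. ∎

## VII. Conclusion

We determined, up to absolute constants, the best bound on $\varepsilon$-estimation entropy in terms of the dimensions, the maximum-norm Lipschitz constants, and the pointwise input variation, for $n\ge2$. A fixed-rate algorithm that samples the state and the input attains it. For systems of bounded speed with $\eta>0$, the worst-case dependence on $n$ at small $\varepsilon$ takes three forms, according to whether there are one, two, or more inputs. Our sharp upper bound for two inputs concerns the entropy. We do not know whether a fixed-rate algorithm attains it.

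## References

[1] H. Sibai and S. Mitra, "State estimation of continuous-time dynamical systems with uncertain inputs with bounded variation: Entropy, bit rates, and relation with switched systems," *IEEE Trans. Autom. Control*, 2023; arXiv:2011.10496.

[2] D. Liberzon and S. Mitra, "Entropy and minimal bit rates for state estimation and model detection," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[3] C. Kawan, "Exponential state estimation, entropy and Lyapunov exponents," arXiv:1605.03210.

[4] A. Matveev and A. Pogromsky, "Observation of nonlinear systems via finite capacity channels, Part II: Restoration entropy and its estimates," *Automatica*, vol. 103, 2019.

[5] G. Yang and D. Liberzon, "Topological entropy of nonlinear time-varying systems," arXiv:2509.13537.

[6] M. S. Chong, "Entropy for incremental stability of nonlinear systems under disturbances," arXiv:2209.04488.

[7] H. Sibai and S. Mitra, "Optimal data rate for state estimation of switched nonlinear systems," *HSCC*, 2017.

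[8] G. O. Berger and R. M. Jungers, "Finite data-rate feedback stabilization of continuous-time switched linear systems with unknown switching signal," *IEEE CDC*, 2020.

[9] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[10] B. Carl, "Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces," *Ann. Inst. Fourier*, vol. 35, 1985.

[11] B. Carl, I. Kyrezi, and A. Pajor, "Metric entropy of convex hulls in Banach spaces," *J. London Math. Soc.*, vol. 60, 1999.

[12] V. Temlyakov, "On the entropy numbers of the mixed smoothness function classes," arXiv:1602.08712.

[13] R. Blei, F. Gao, and W. V. Li, "Metric entropy of high dimensional distributions," *Proc. Amer. Math. Soc.*, vol. 135, 2007.

[14] D. Bilyk and N. Feldheim, "The two-dimensional small ball inequality and binary nets," arXiv:1511.07326.

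[15] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

[16] Y. Meyer, *Wavelets and Operators*. Cambridge University Press, 1992.

## Appendix: Proofs of Lemmas

### A. Proof of Lemma 4

We build random approximations that take few values, and then correct the coordinates where they fail.

Partition $V$ into $N_\ell=2^{m\ell}$ dyadic cells. Let $\pi_\ell v$ be the center of the cell containing $v$, and put
$$g_\ell(\theta,v)=g(\theta,\pi_\ell v)-g(\theta,\pi_{\ell-1}v).$$
Then $g=\sum_{\ell\ge1}g_\ell$ and $\|g_\ell\|\le2^{-\ell}$. Moreover, $g_\ell$ depends on $v$ only through its level-$\ell$ cell.

Let $\ell_0=0$ in the general case, and $\ell_0=\lfloor(\log k)/m\rfloor$ in the time-independent case. Put $\sigma=2^{-\ell_0}k^{-1/2}\le2k^{-\beta}$. Fix a finite $P\subset\mathcal K(g)$ and a representing signal $v$ for each $p\in P$. We define $\hat p$ by approximating each integral $\int g_\ell(\theta,v(\theta))\,d\theta$, independently across levels.

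*Levels $\ell=\ell_0+r$ with $1\le r\le\log k$.* Use the empirical mean at $M=\lceil k2^{-r}\rceil$ independent uniform times, shared by all $p\in P$. The variance parameter in Hoeffding's inequality is at most $4^{-\ell}/M\le\sigma^22^{-r}$.

Given the times, there are at most $N_\ell^M$ values. In the time-independent case, only the multiset of cells matters, so there are at most $\binom{N_\ell+M}{M}$ values, where $N_\ell/M\le2^{(m+1)r}$. In either case, the logarithm of the count is at most $Cmrk2^{-r}$.

*Levels $\ell=\ell_0-r\ge1$ with $r\ge0$.* These occur only in the time-independent case. Round the fraction of time spent in each cell to an adjacent multiple of $1/M$, where $M=k4^r$. Do so independently and without bias. The variance parameter is at most $N_\ell4^{-\ell}/M^2\le\sigma^24^{-r}$.

There are at most $\binom{M+2N_\ell}{N_\ell}$ outcomes. Since $N_\ell\le k2^{-r}$ and $M/N_\ell\le2^{m(r+1)+2r}$, the logarithm of this count is at most $Cm(r+1)k2^{-r}$.

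*Remaining levels.* Discard them. This introduces a bias of at most $2\sigma$.

In every outcome, the vectors $\hat p$ take at most $2^{Cmk}$ values. Also, for each coordinate $i$ and every $t\ge0$,
$$\mathbb P\big(|p_i-\hat p_i|\ge\sigma(2+t)\big)\le2e^{-t^2/6}.$$

Let $a=A\sigma\sqrt s$, and obtain $q(p)\in\mathbb Z^n$ by rounding $(p-\hat p)/a$ toward zero. For a large absolute $A$, the tail bound gives $\mathbb E\|q(p)\|_1\le n64^{-s}$. Hence, in some outcome, at least half of the points of $P$ have $\|q(p)\|_1\le2n64^{-s}$. With $y=2^{-s-4}$, the number of such integer vectors is at most
$$y^{-2n64^{-s}}\Big(\sum_{l\in\mathbb Z}y^{|l|}\Big)^n\le y^{-2n64^{-s}}(1+4y)^n\le2^{n2^{-s}}.$$
Since $\|p-\hat p-aq(p)\|<a$, the map $p\mapsto(\hat p,q(p))$ is injective if $P$ is $2a$-separated. Every such set therefore has at most $2^{Cmk+n2^{-s}}$ points. A maximal one gives the required cover. ∎

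### B. Proof of Lemma 5

Round the mean of $F$ to a multiple of $4^{-i}$. Expand the rest of $F$ in Haar functions equal to $-1$ on the left half of their support and $+1$ on the right half. Since $F$ is nondecreasing with values in $[0,1]$, the coefficients at each level are nonnegative and have sum at most one.

At level $\ell$, round the coefficients down to multiples of $1/M_\ell$, where $M_\ell=2^{i+(i-\ell)/2}$. The rounding errors lie in $[0,1/M_\ell]$ and sum to at most one. Their contribution to the squared $L^2$ error is at most
$$\min\big(M_\ell^{-2},\,2^{-\ell}M_\ell^{-1}\big)\le4^{-i}2^{-|\ell-i|/2}.$$
By Fact 3, the logarithm of the number of outcomes at this level is at most
$$\log\binom{2^\ell+\lfloor M_\ell\rfloor}{2^\ell}\le C\,2^i2^{-|\ell-i|/2}(1+|\ell-i|).$$
The sum over $\ell$ is $O(2^i)$. ∎

### C. Proof of Lemma 6

Put $\Lambda=\log n$. Extend each coordinate $g_i$ to a $C$-Lipschitz function supported in $[-2,2]^2$. Expand it in an orthonormal basis of compactly supported $C^2$ wavelets, counting the scaling functions in level zero. The standard Lipschitz and Sobolev estimates [16] state that the coefficients $a_Q$ of such a function satisfy $|a_Q|\le C4^{-\ell(Q)}$ and $\sum_Q4^{\ell(Q)}a_Q^2\le C$, where $\ell(Q)$ is the level. After rescaling the basis, this reads
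$$g_i=\sum_Qc_{iQ}\Psi_Q,\qquad|c_{iQ}|\le2^{-\ell(Q)},\qquad\sum_Qc_{iQ}^2\le1,\qquad\sum_{\ell(Q)=\ell}|\Psi_Q(v)|\le C.$$
There are $O(4^\ell)$ relevant indices at level $\ell$.

Keep only the levels $\ell\le\Lambda$, which contain $O(n^2)$ indices, and consider only the times $t=0,\dots,n$. Both restrictions cost an error $O(1)$.

Fix a signal $v$, and let $y_Q(t)=\int_0^t\Psi_Q(v(s))\,ds$. Write $\operatorname{TV}$ for total variation over these integer times. Then
$$\sum_{\ell(Q)=\ell}\operatorname{TV}(y_Q)\le Cn.\tag{11}$$
It suffices to describe, with $O(n\Lambda)$ bits, a path $w$ such that $|\sum_Qc_{iQ}(y_Q(t)-w_Q(t))|\le C\sqrt\Lambda$ for all $i,t$. We round $y$ at random and report changes in batches that are cheap to name. The unreported changes pass to the next stage, which uses a coarser grid.

*Construction.* Let $r_*=\lceil\log\Lambda\rceil$ and $\alpha_r=32^{-r}$. Call $Q$ *coarse* if $2^{\ell(Q)}<(2\Lambda)^3$, and *fine* otherwise. Fine indices satisfy $c_{iQ}^2\le\alpha_r/(2\Lambda)$ for all $r\le r_*$. For each $i$, fix an ordering of the fine indices by decreasing $|c_{iQ}|$, and let $T_{ik}$ consist of the first $k$.

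Set $y^0=y$. At stage $r=0,\dots,r_*$, take fresh independent uniform variables $\theta_{rQ}\in[0,1)$, and put
$$q_Q^r(t)=4^r\lfloor4^{-r}y_Q^r(t)+\theta_{rQ}\rfloor.$$
We build a delayed copy $w^r$ of $q^r$, with $w^r(0)=0$. At time $t$, start from $w^r(t-1)$. Let $\mathcal S$ be the current set of indices where the copy differs from $q^r(t)$. To *refresh* an index is to set its value to $q_Q^r(t)$, which removes it from $\mathcal S$.

At the last stage, refresh all of $\mathcal S$. At the other stages, first refresh its coarse indices. Then, as long as some $i,k$ satisfy
$$|\mathcal S\cap T_{ik}|>\alpha_rk/2+\Lambda,\tag{12}$$
refresh $\mathcal S\cap T_{ik}$ as one batch. Finally, set $y^{r+1}=q^r-w^r$ and $w=\sum_rw^r$.

*Error.* Fix $i$, and let $\gamma_1\ge\gamma_2\ge\cdots$ be its squared fine coefficients, followed by zeros. When refreshing stops, (12) fails for every $k$. Summation by parts gives
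$$\sum_{Q:\,y_Q^{r+1}(t)\ne0}c_{iQ}^2=\sum_k(\gamma_k-\gamma_{k+1})|\mathcal S\cap T_{ik}|\le\frac{\alpha_r}2+\Lambda\gamma_1\le\alpha_r.\tag{13}$$

Since $y^{r_*+1}=0$, we have $y-w=\sum_r(y^r-q^r)$. Given the earlier stages, the coordinates of $y^r(t)-q^r(t)$ are independent and centered. Each has range of length at most $4^r$, and vanishes if $y_Q^r(t)=0$.

Apply Hoeffding's lemma successively to $X=\sum_Qc_{iQ}(y_Q(t)-w_Q(t))$. By (13),
$$\mathbb Ee^{\zeta X}\le\exp\Big(\frac{\zeta^2}8\Big(1+\sum_{r\ge1}16^r\alpha_{r-1}\Big)\Big)\le e^{5\zeta^2}\qquad(\zeta\in\mathbb R).$$
A union bound over $i,t$ shows that all errors are at most $C\sqrt\Lambda$ with probability at least $3/4$.

*Description length.* The identity $\mathbb E|\lfloor a+\theta\rfloor-\lfloor b+\theta\rfloor|=|a-b|$ gives $\mathbb E\operatorname{TV}(q_Q^r)=\mathbb E\operatorname{TV}(y_Q^r)$. Delaying a path does not increase its variation. Hence $\operatorname{TV}(w_Q^r)\le\operatorname{TV}(q_Q^r)$ and $\operatorname{TV}(y_Q^{r+1})\le2\operatorname{TV}(q_Q^r)$. It follows that
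$$\mathbb E\big[4^{-r}\operatorname{TV}(w_Q^r)\big]\le2^{-r}\operatorname{TV}(y_Q).\tag{14}$$
Each refresh changes a value by a nonzero multiple of $4^r$. Thus (14) bounds the expected number of refreshes of $Q$ at stage $r$. Up to a constant, it also bounds the cost of writing the changes in signed unary.

It remains to name the refreshed indices.

- A coarse index costs $O(\log\Lambda)$ bits, and there are $O(\log\Lambda)$ coarse levels.
- An index at the last stage costs $O(\Lambda)$ bits.
- A batch of size $b$ is specified by $i,k,b$ and a subset of $T_{ik}$. By (12), it costs $O(\Lambda)+b\log(ek/b)=O((r+1)b)$ bits.

Add $O(1)$ delimiter bits for each time and stage. By (11) and (14), the expected total length is at most
$$Cn\Big((\log\Lambda)^2+2^{-r_*}\Lambda^2+\Lambda\sum_{r\ge0}(r+1)2^{-r}+r_*+1\Big)\le Cn\Lambda.$$
By Markov's inequality, the length is $O(n\Lambda)$ with probability at least $3/4$. Some outcome therefore has both a short description and a small error. The description determines $w$ without knowledge of $v$ or the random shifts, so there are at most $2^{Cn\Lambda}$ resulting approximations. ∎
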